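# Diverging Moments across Scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** The range of finite moments of wavelet coefficients is commonly determined at one scale and then used at all scales. We ask how this range can depend on the scale and on the wavelet. We treat the positive critical order, for strictly stationary processes on the line with finite mean, and for a class of regular filters which contains the Schwartz functions and the fractional Gaussian wavelets.

The main result is a spectral representation. Every such process has, for all regular filters at once, the same positive critical orders as a single sinusoid with random amplitude and frequency. Conversely, every sinusoid with integrable amplitude is matched by a mixing process. For Gaussian wavelets it follows that the reciprocal of the critical order is a convex, non-increasing function of the squared scale with values in $[0,1]$, and that every such function occurs. We also characterize the regular wavelets for which one scale always suffices. Examples show that the representation can fail with infinite mean, for less regular filters, in two dimensions, and for negative orders.

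**Key-words:** diverging moments, critical order, stationary processes, wavelet transform, spectral representation.

## 1 Introduction

Scaling analysis compares the moments of wavelet coefficients at different scales. For heavy tailed data some of these moments are infinite, which their empirical versions do not reveal. The boundary is the positive *critical order* of a random variable $Z$. We use it together with its reciprocal:

$$\lambda^+(Z)\triangleq\sup\{q\ge0:\ \mathbb E|Z|^q<\infty\},\qquad \gamma(Z)\triangleq1/\lambda^+(Z).\tag{1}$$

Gonçalves and Riedi [6, Section 5.2] estimate the critical orders of the coefficients $W[X](t,s_0)$ of a process $X$ at one fixed scale $s_0$. They then restrict the multifractal partition function, which is a limit as $s\to0$, to the range so obtained. For a self-similar process the choice of $s_0$ is immaterial. However, the procedure is meant to help decide what kind of process one is observing, so self-similarity cannot be taken for granted.

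This raises the question studied here: *how can the critical order of the wavelet coefficients depend on the scale and on the wavelet?*

For second moments the answer is classical [10]. If $X$ is stationary with finite variance and spectral measure $\sigma$, and $\Psi$ is the Fourier transform of a filter $\psi$, then $X(\psi)=\int X(u)\psi(u)\,du$ satisfies $\mathbb E|X(\psi)|^2=\int|\Psi|^2d\sigma$. This formula rests on orthogonality and does not extend to other orders. We show that it nevertheless has a counterpart for the critical order. For each strictly stationary process with finite mean there are a random amplitude $A$ and a random frequency $\Xi$ such that

$$\lambda^+\big(X(\psi)\big)=\lambda^+\big(A\,\Psi(\Xi)\big)\qquad\text{for every regular filter }\psi.\tag{2}$$

Regularity is specified in Definition 2. Nothing is assumed about the dependence structure of $X$, or about its tails beyond the finite mean.

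The proof rests on two facts. First, the critical order can be read from a sequence of norms, and is unaffected by subexponential changes in these norms. Second, a norm under which restrictions to frequency intervals are bounded is equivalent, on polynomials, to a weighted maximum, up to a power of the degree. The construction of $(A,\Xi)$ then goes as follows:

- at each probability level $e^{-n}$, replace $X$ by a random trigonometric polynomial;
- attach an amplitude to each of its frequencies, and select a few frequencies which control all the others;
- draw a level at random, and then one of the selected frequencies.

From (2) we determine all possible dependences on scale and order for the Gaussian wavelets of [6]. In particular, a mixing process may have all moments finite at scale $s_0$ while its critical order tends to $1$ as $s\to0$. We then find exactly which regular wavelets exclude any dependence on scale, and close with examples marking the limits of (2).

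## 2 Background

This section reviews earlier work and fixes the tools and notation.

### 2.1 Moments of Filtered Processes

Most results on the tails of filtered processes concern models driven by independent noise. The wavelet coefficients of linear fractional stable motion are stable, with the same index at all scales [4]. Under standard conditions, a linear filter preserves the index of regularly varying independent noise; Jacobsen, Mikosch, Rosiński and Samorodnitsky [8] review these results and study the converse. For Lévy white noise, a single moment index enters the wavelet analysis of [1]. For dependent, jointly regularly varying series, the tail process of Basrak and Segers [2] describes the leading term of the tails. It does not give the critical order of a filter which cancels that term.

For increments, dependence on the lag has been studied in real analysis. Keleti [9] and Mátrai [11] investigate the sets of lags at which a periodic function outside $L^q$ can have differences in $L^q$. Mátrai identifies them, for $q\le2$, with the sets of absolute convergence of trigonometric series.

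The results closest to ours come from multiplier theory. Shapiro [13] compares convolution operators through divisibility of their Fourier transforms. The spectral decompositions of Berkson, Gillespie and Muhly [3] allow multipliers of bounded variation to act on a stationary process in $L^q$, $1<q<\infty$. Comparisons of this kind need control of the quotient $\Psi_1/\Psi_2$ beyond its size. Even for two Schwartz functions with $|\Psi_1|=|\Psi_2|$, the quotient may have infinite variation. Formula (2) removes this requirement as far as critical orders are concerned, and computes all of them from one distribution.

We borrow from this theory the summation by parts behind Stechkin's theorem on multipliers of bounded variation. The weight in Proposition 5 is modelled on the Christoffel function, and the selected frequencies are weighted Fekete points. The convexity in Theorem 9 is of the kind suggested by Stein's analytic interpolation [14], although we obtain it differently. We know of no earlier form of (2), or of the characterizations in Section 4.

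### 2.2 Critical Order and Tail Norms

Hölder's inequality gives, for $0<\theta<1$,

$$\gamma\big(|Z_0|^{1-\theta}|Z_1|^{\theta}\big)\le(1-\theta)\gamma(Z_0)+\theta\gamma(Z_1).\tag{3}$$

Also, $\gamma(|Z_0|+|Z_1|)=\max\{\gamma(Z_0),\gamma(Z_1)\}$, and $\gamma(Z)\le1$ when $Z$ is integrable.

For an integrable complex variable $Z$ and an integer $n\ge1$, set

$$\|Z\|_{(n)}\triangleq\inf_{x\ge0}\big\{x+e^n\,\mathbb E(|Z|-x)_+\big\}.$$

This is the expected shortfall of $|Z|$ at level $e^{-n}$, in the form of Rockafellar and Uryasev [12]. For a non-negative sequence we write $\operatorname{gr}(z_n)\triangleq\limsup_n n^{-1}\log^+z_n$. Throughout, $N$ is a random positive integer with $\mathbb P[N=n]$ proportional to $n^{-2}e^{-n}$.

**Lemma 1** *Let $Z$ be integrable.*

*(a) $\|\cdot\|_{(n)}$ is a seminorm which depends only on the law of $|Z|$, and $\|Z\|_{(n)}\le e^n\mathbb E|Z|$.*

*(b) If $(Z_h)$ is a measurable family with each $|Z_h|$ distributed as $|Z|$, and $\kappa$ is integrable, then $\|\int\kappa(h)Z_h\,dh\|_{(n)}\le\|\kappa\|_1\|Z\|_{(n)}$.*

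*(c) $\gamma(Z)=\operatorname{gr}(\|Z\|_{(n)})$.*

*(d) If $0\le z_n\le Ce^n$, then $z_N$ is integrable and $\gamma(z_N)=\operatorname{gr}(z_n)$.*

**Proof**

In (a), homogeneity is clear, and the triangle inequality follows from
$$(|Z+Z'|-x-x')_+\le(|Z|-x)_++(|Z'|-x')_+.$$
The bound comes from $x=0$. For (b), normalize $\|\kappa\|_1=1$ and apply Jensen's inequality to $z\mapsto(|z|-x)_+$.

For (c), let $q\ge1$ with $\mathbb E|Z|^q<\infty$. Since $(|Z|-x)_+\le x^{1-q}|Z|^q$, the choice $x=e^{n/q}$ gives $\|Z\|_{(n)}\le e^{n/q}(1+\mathbb E|Z|^q)$. Hence the growth rate is at most $\gamma(Z)$.

Conversely, if $\|Z\|_{(n)}<y$, then for some $x<y$
$$e^n(y-x)\,\mathbb P[|Z|\ge y]\le e^n\,\mathbb E(|Z|-x)_+<y-x.$$
Thus, for any $a$ above the growth rate, $\mathbb P[|Z|\ge e^{an}]<e^{-n}$ for large $n$. This makes $\mathbb E|Z|^q$ finite for $q<1/a$.

For (d), the series $\sum n^{-2}e^{-n}z_n^q$ converges if $q=1$ or $q\operatorname{gr}(z_n)<1$, and diverges if $q\operatorname{gr}(z_n)>1$. ◇

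### 2.3 Wavelets and Stationary Processes

**Processes** All processes are real, jointly measurable and continuous in probability. Stationarity is meant in the strict sense, and mixing in the sense of ergodic theory. A stationary process is *integrable* if $\mathbb E|X(0)|<\infty$. In that case $t\mapsto\int X(t+u)\psi(u)\,du$ is stationary and integrable for every real $\psi\in L^1$.

**Filters** We write $\Psi(\nu)=\int\psi(u)e^{-i\nu u}du$. Filters are real, so $|\Psi|$ is even. As in [6],

$$W[X](t,s)\triangleq X(\psi_{t,s}),\qquad\psi_{t,s}(u)\triangleq s^{-1}\psi((u-t)/s).$$

The law of $W[X](t,s)$ does not depend on $t$, and $\psi_{0,s}$ has Fourier transform $\Psi(s\nu)$.

**Definition 2** *A real function $\psi\in L^1(\mathbb R)$ is a* regular filter *if*

- *(R1) $\psi$ has bounded variation and $\int|u|^\varepsilon|\psi(u)|\,du<\infty$ for some $\varepsilon\in(0,1]$;*
- *(R2) $\Psi$ is smooth away from $0$, and $\sup_{\nu\ne0}|\nu^k\Psi^{(k)}(\nu)|<\infty$ for every $k$.*

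*It is a* regular wavelet *if, in addition, $\psi\neq0$ and $\Psi(0)=0$.*

This class is invariant under dilation and contains the real Schwartz functions. It also contains the Gaussian wavelets of [6, Lemma 14], which we normalize as

$$\Psi_\eta(\nu)=|\nu|^\eta e^{-\nu^2},\qquad\eta>0.\tag{4}$$

Indeed, (R2) is immediate, and $\psi_\eta$ and $\psi_\eta'$ are bounded and $O(|u|^{-1-\eta})$. Even integers $\eta$ give derivatives of the Gaussian kernel.

**Sinusoids** By a *pair* we mean a random vector $(A,\Xi)$ with $A\ge0$ and $\Xi>0$. Its components may be dependent. Let $\Theta$ be an independent uniform phase. Filtering the sinusoid $A\cos(\Xi t+\Theta)$ by $\psi$ yields a variable distributed as $A|\Psi(\Xi)|\cos\Theta$. Its critical order is the right side of (2).

## 3 Representing the Critical Order

In Sections 3.1 to 3.3, $X$ is an integrable stationary process and $m=\mathbb E|X(0)|$. We first reduce (2) to a finite dimensional problem, and then solve that problem.

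### 3.1 Reduction to Finitely Many Frequencies

For a function $h$ on a finite set $F=\{x_1<\dots<x_r\}\subset\mathbb R$, let
$$\|h\|_{BV}\triangleq\max_F|h|+\sum_{i\ge2}|h(x_i)-h(x_{i-1})|.$$

**Lemma 3** *There are finite sets $F_n\subset\mathbb R$, maps $\nu_n:F_n\to\mathbb R\setminus\{0\}$ and seminorms $p_n$ on $\mathbb C^{F_n}$ with the following properties.*

*(a) $p_n(1)\le me^n$, and $p_n(1_Jf)\le Cn^2p_n(f)$ for all intervals $J$ and all $f$, with an absolute constant $C$.*

*(b) For every regular filter, $p_n(\Psi\circ\nu_n)-\|X(\psi)\|_{(n)}\to0$.*

*(c) For every regular filter and every $\delta>0$, there are polynomials $Q_n$ of degree less than $\lceil e^{\delta n}\rceil$ such that $\|\Psi\circ\nu_n-Q_n\|_{BV}=O(e^{-2n})$ on $F_n$.*

**Proof**

Set $L=2^{n^2}$ and $M=L^2$. Let $X_L$ coincide with $X$ on $[0,L)$ and satisfy $X_L(t+L)=-X_L(t)$. This function has period $2L$ and only odd harmonics. Write its Fejér mean of order $M$ as $\sum b_ke^{i\pi kt/L}$, where $k$ is odd and $|k|<M$. For these $k$, put

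$$x_k=\operatorname{sgn}(k)(1+\log|k|),\qquad\nu_n(x_k)=-\pi k/L.$$

The set $F_n$ of the points $x_k$ lies in $[-3n^2,3n^2]$. With $U$ uniform on $[0,L)$ and independent of $X$, define

$$T_f(t)=\sum_kb_kf(x_k)e^{i\pi kt/L},\qquad p_n(f)=\|T_f(U)\|_{(n)}.$$

(a) The Fejér kernel is a probability density, so $\mathbb E|T_1(U)|\le m$. This gives the first bound.

Since $x_k$ increases with $k$, the function $T_{1_Jf}$ is the periodic convolution of $T_f$ with a modulated Dirichlet kernel of at most $2M$ terms. This kernel has $L^1$ norm $O(\log M)=O(n^2)$. Moreover, $|T_f|$ has period $L$, so the law of $|T_f(U-h)|$ does not depend on $h$. Lemma 1(b) gives the second bound.

(b) Let $Y(t)=\int X(t+u)\psi(u)\,du$, and define $Y_L$ likewise from $X_L$. Then $Y(U)$ is distributed as $X(\psi)$, and $T_{\Psi\circ\nu_n}$ is the Fejér mean of $Y_L$.

We have $X(U+u)=X_L(U+u)$ unless $U+u\notin[0,L)$. This event is independent of $X$ and has probability $\min(1,|u|/L)$. By (R1),

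$$\mathbb E|Y(U)-Y_L(U)|\le2m\int|\psi(u)|\min(1,|u|/L)\,du=O(L^{-\varepsilon}).$$

Since $\psi$ has bounded variation,
$$\mathbb E|Y_L(U-h)-Y_L(U)|\le m\|\psi(\cdot+h)-\psi\|_1=O(|h|).$$
The Fejér kernel on $[-L,L]$ has first absolute moment $O(L\log M/M)$. Hence

$$\mathbb E|T_{\Psi\circ\nu_n}(U)-Y(U)|=O(L^{-\varepsilon}+L^{-1}\log L)=o(e^{-n}),$$

and Lemma 1(a) concludes.

(c) Fix a smooth function $\chi$ which vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. The function

$$G_n(x)=\chi(x)\,\Psi\big(-\operatorname{sgn}(x)\,\pi e^{|x|-1}/L\big)$$

agrees with $\Psi\circ\nu_n$ on $F_n$. Differentiation in $x$ acts on $\Psi$ as $\pm\nu\,d/d\nu$. By (R2), each derivative of $G_n$ is therefore bounded uniformly in $n$.

Jackson's theorem [5, Chapter 7] states that, for $D>r$, a function $h\in C^r[-R,R]$ is uniformly within $C_r(R/D)^r\|h^{(r)}\|_\infty$ of a polynomial of degree at most $D$. Apply it to $h=G_n'$, with $R=3n^2$, $D=\lceil e^{\delta n}\rceil-2$, a fixed $r\ge3/\delta$, and $n$ large. Let $Q_n$ be the primitive of the approximating polynomial with $Q_n(0)=G_n(0)$. The supremum and the variation of $G_n-Q_n$ on $[-R,R]$ are then $O(n^{2r+2}e^{-3n})$. ◇

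### 3.2 From Seminorms to Weights

We retain only property (a). Let $F\subset\mathbb R$ be finite and non-empty, and let $p$ be a seminorm on $\mathbb C^F$ such that

$$p(1_Jf)\le\Lambda\,p(f)\qquad\text{for all intervals }J\text{ and all }f.\tag{5}$$

Single points count as intervals, and polynomials have complex coefficients. On $F$, any function $h$ equals $h(x_1)1_{[x_1,\infty)}+\sum_{i\ge2}(h(x_i)-h(x_{i-1}))1_{[x_i,\infty)}$. Thus (5) yields

$$p(hf)\le\Lambda\|h\|_{BV}\,p(f).\tag{6}$$

A pointwise inequality $|f|\le|g|$ says little about $p(f)$ in general. For polynomials it says more, because a bounded rational function has limited variation.

**Lemma 4** *Let $f$ and $g$ be polynomials of degree less than $D$, with $|f|\le|g|$ on a real interval $J$. Then $p(1_Jf)\le8\Lambda D\,p(g)$.*

**Proof**

If $J$ is a point or $g\equiv0$, the claim follows directly from (5). Otherwise the rational function $h=f/g$ has only removable singularities on $J$, and $|h|\le1$ there.

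The real and imaginary parts of $h=f\bar g/|g|^2$ are rational of degree at most $2D-2$. Each is constant or takes every value at most $2D-2$ times, so each has variation at most $4(D-1)$ on $J$. Therefore $\|1_Jh\|_{BV}\le3+8(D-1)\le8D$. Apply (6) to $1_Jf=(1_Jh)g$. ◇

The next result is the key step. Its weight and measure serve all degrees simultaneously, which will allow one pair $(A,\Xi)$ to serve all filters.

**Proposition 5** *Under (5), there are a weight $w:F\to[0,p(1)]$ and a probability measure $\mu$ on $F$ such that, for every $d\ge1$ and every polynomial $f$ of degree less than $d$,*

$$d^{-8}\max_Fw|f|\ \le\ p(f)\ \le\ 128\,\Lambda d^5\int w|f|\,d\mu.\tag{7}$$

**Proof**

If $p(1_{\{x\}})=0$, then $p(f)$ does not depend on $f(x)$. Set $w(x)=0$ at such points and remove them from $F$. If no point remains, there is nothing to prove. Otherwise $p$ is now a norm, because $|f(x)|\,p(1_{\{x\}})\le\Lambda p(f)$. We proceed in three steps.

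First, we construct $w$. For $1\le k\le|F|$, the polynomials of degree less than $k$ form a $k$-dimensional space normed by $p$. By Auerbach's lemma it has a basis $e_{k,1},\dots,e_{k,k}$ of unit vectors whose coordinate functionals have norm one. Set

$$g_{k,j}=k^{-7}e_{k,j},\qquad\frac1{w(x)}=\max_{k,j}|g_{k,j}(x)|.$$

The constant $g_{1,1}$ has modulus $1/p(1)$, so $0<w\le p(1)$. If $d\le|F|$, then on $F$
$$|f|\le p(f)\sum_j|e_{d,j}|\le d^8p(f)/w.$$
This is the left inequality of (7). It extends to $d>|F|$, since every function on $F$ is the restriction of a polynomial of degree less than $|F|$.

Second, we show that

$$p(f)\le64\,\Lambda d^2\max_Fw|f|.\tag{8}$$

By homogeneity we may assume $\max_Fw|f|\le1$. Order the indices $(k,j)$ lexicographically. Let $E_{k,j}$ be the set of real $x$ for which $(k,j)$ is the first index with $|f(x)|\le|g_{k,j}(x)|$. These sets are disjoint, and they cover $F$ by the definition of $w$.

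Put $D=dk$. Membership in $E_{k,j}$ is decided by the signs of at most $k^2$ real polynomials $|f|^2-|g_{k',j'}|^2$ with $k'\le k$, each of degree at most $2D-2$. Those which do not vanish identically have at most $2k^2(D-1)$ real roots in all. Hence $E_{k,j}$ is a disjoint union of at most $4k^2D$ intervals. Applying Lemma 4 on each of them,

$$p(1_{E_{k,j}}f)\le4k^2D\cdot8\Lambda D\cdot k^{-7}=32\,\Lambda d^2k^{-3}.$$

Summing over $j\le k$ and then over $k$ gives (8).

Third, we construct $\mu$. For each $k\le|F|$, choose $y_1,\dots,y_k\in F$ which maximize $|\det(w(y_i)y_i^{\,l-1})_{i,l\le k}|$. The maximum is positive, by Vandermonde's formula. For $f$ of degree less than $k$ and $x\in F$, Cramer's rule expresses $w(x)f(x)$ as a combination of the $w(y_i)f(y_i)$. By maximality, the coefficients have modulus at most one. If $\mu_k$ is the uniform measure on these points, then
$$\max_Fw|f|\le k\int w|f|\,d\mu_k.$$
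Let $\mu$ be the probability measure proportional to $\sum_{k\le|F|}k^{-2}\mu_k$, so that $\mu\ge\mu_k/(2k^2)$. Taking $k=\min(d,|F|)$, we find $\max_Fw|f|\le2d^3\int w|f|\,d\mu$. With (8), this proves (7). ◇

### 3.3 The Basic Form of the Representation

It remains to assemble the levels $n$ into one distribution.

**Theorem 6** *For every integrable stationary process $X$ on $\mathbb R$ there is a pair $(A,\Xi)$ with $\mathbb EA<\infty$ such that*
$$\lambda^+\big(X(\psi)\big)=\lambda^+\big(A\,\Psi(\Xi)\big)$$
*for all regular filters $\psi$. In particular, $\lambda^+(W[X](t,s))=\lambda^+(A\,\Psi(s\Xi))$ for all regular wavelets and all scales.*

**Proof**

Apply Proposition 5 to the seminorms of Lemma 3, with $\Lambda=Cn^2$. This gives weights $w_n\le me^n$ and probability measures $\mu_n$ on $F_n$. Given $N=n$, draw a point $K$ from $\mu_n$, and set

$$A=w_N(K),\qquad\Xi=|\nu_N(K)|.$$

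The pair does not depend on any filter. Since $A\le me^N$, we have $\mathbb EA<\infty$.

Now fix a regular filter and write

$$f_n=\Psi\circ\nu_n,\qquad t_n=\|X(\psi)\|_{(n)},\qquad I_n=\int w_n|f_n|\,d\mu_n,\qquad S_n=\max_{F_n}w_n|f_n|.$$

Let $\delta>0$, put $d=\lceil e^{\delta n}\rceil$, and take $Q_n$ from Lemma 3(c). By (6),
$$p_n(f_n-Q_n)\le Cn^2\|f_n-Q_n\|_{BV}\,p_n(1)\to0.$$
Also $\max w_n|f_n-Q_n|\to0$. Applying (7) to $Q_n$ and using Lemma 3(b), we obtain for large $n$

$$I_n\le S_n\le d^8(t_n+1)+1,\qquad t_n\le128\,Cn^2d^5(I_n+1)+1.$$

As $\delta$ is arbitrary, $\operatorname{gr}(I_n)=\operatorname{gr}(S_n)=\operatorname{gr}(t_n)$. Since $S_n\le me^n\|\Psi\|_\infty$, parts (c) and (d) of Lemma 1 give

$$\gamma(I_N)=\gamma(S_N)=\gamma(X(\psi)).$$

Finally, for $q\ge1$, Jensen's inequality yields
$$\mathbb EI_N^q\le\mathbb E|A\Psi(\Xi)|^q\le\mathbb ES_N^q.$$
All three variables are integrable, so they have the same critical order. ◇

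### 3.4 Realization by Mixing Processes

A sinusoid with random amplitude is in general not ergodic, so its critical orders cannot be observed on one path. The converse of Theorem 6 holds, however, within the class of mixing processes.

**Theorem 7** *For every pair $(A,\Xi)$ with $\mathbb EA<\infty$ there is an integrable, stationary, mixing process with continuous paths which satisfies (2).*

**Proof**

We superpose long wave packets. Let $\rho$ be the law of $(A,\Xi,\Theta)$, and let $h(u)=(1-|u|)_+$. Consider a Poisson process of points $(t,a,\xi,\theta)$ with intensity $e^{-a}\,dt\,\rho(da,d\xi,d\theta)$. Summing over its points, set

$$X(u)=\sum a\,h\big(e^{-a}(u-t)\big)\cos\big(\xi(u-t)+\theta\big).$$

The expected number of packets which meet $[-R,R]$ is at most $2R+2$, so the paths are continuous. Campbell's formula gives $\mathbb E|X(0)|\le\mathbb EA$. The process is stationary and mixing, being a factor of an independently marked homogeneous Poisson process.

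Let $\psi$ be regular. Write the contribution of one packet to $X(\psi)$ as $k_0+k_1$, where

$$k_0=a\,h(e^{-a}t)\int\psi(u)\cos(\xi(u-t)+\theta)\,du,$$
$$|k_1|\le a\int|\psi(u)|\,\big|h(e^{-a}(u-t))-h(e^{-a}t)\big|\,du.$$

The difference in the last integral is at most $\min(1,e^{-a}|u|)$. By (R1), $|k_1|\le Cae^{-\varepsilon a}$, which is bounded. The integral of $|k_1|$ against the intensity is at most $2\|\psi\|_1\mathbb EA$. The exponential formula $\mathbb E\exp\sum|k_1|=\exp\int(e^{|k_1|}-1)$ then shows that $\sum k_1$ has finite moments of all positive orders.

Only points with $|t|<e^a$ contribute to $\sum k_0$. Their number is Poisson with mean $2$. Given this number they are independent, with $e^{-a}t$ uniform on $(-1,1)$ and independent of the mark, which has law $\rho$. Thus $\sum k_0$ is a compound Poisson sum of terms distributed as $A|\Psi(\Xi)|V\cos\Theta$, where $V$ is an independent uniform variable on $(0,1)$. Such a sum has a finite moment of order $q>0$ exactly when its terms do. ◇

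### 3.5 Extension to Stationary Increments

Many models in scaling analysis have stationary increments only. They reduce to the stationary case.

**Corollary 8** *Let $X$ have stationary increments, with $X(0)=0$ and $t\mapsto X(t)$ continuous in $L^1$. There is a pair with $\mathbb E[A\min(1,\Xi)]<\infty$ such that $\lambda^+(X(\psi))=\lambda^+(A\Psi(\Xi))$ for all real Schwartz functions $\psi$ with zero integral.*

**Proof**

We have $\mathbb E|X(t)|\le C(1+|t|)$. Hence $Z(t)=\int_0^\infty e^{-u}(X(t)-X(t-u))\,du$ is an integrable stationary process. Let $(A_0,\Xi)$ be its pair from Theorem 6.

The function $\Phi(\nu)=(1+i/\nu)\Psi(\nu)$ is the Fourier transform of a real Schwartz function $\varphi$. Taking Fourier transforms shows that $\psi(t)=\varphi(t)-\int_0^\infty e^{-u}\varphi(t+u)\,du$. By Fubini's theorem, $X(\psi)=Z(\varphi)$. It suffices to take $A=A_0\sqrt{1+\Xi^{-2}}$. ◇

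## 4 Practical Considerations

By Theorems 6 and 7, integrable stationary processes and integrable pairs produce exactly the same critical orders under regular filters. We use this to examine the two choices made in the procedure of [6].

### 4.1 Choice of the Scale

Let $W_\eta$ be the transform with the Gaussian wavelet (4), and define the *profile* of $X$ by
$$\Gamma(\eta,s)\triangleq1/\lambda^+\big(W_\eta[X](0,s)\big),\qquad\eta,s>0.$$

**Theorem 9** *A function $\Gamma$ is the profile of an integrable stationary process if and only if*

$$\Gamma(\eta,s)=\max\{\gamma_{\rm lo}(\eta),\ \gamma_{\rm hi}(s^2)\}\tag{9}$$

*for two convex, non-increasing functions $\gamma_{\rm lo},\gamma_{\rm hi}:(0,\infty)\to[0,1]$. The process can be chosen mixing, with continuous paths.*

**Proof**

By Theorem 6, $\Gamma(\eta,s)=\gamma(A\,\Xi^\eta e^{-s^2\Xi^2})$. Separate low and high frequencies by setting

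$$\gamma_{\rm lo}(\eta)=\gamma\big(A\,\Xi^\eta1_{\{\Xi\le1\}}\big),\qquad\gamma_{\rm hi}(v)=\gamma\big(Ae^{-v\Xi^2}1_{\{\Xi>1\}}\big).\tag{10}$$

These functions are non-increasing with values in $[0,1]$. They are convex by (3), hence continuous.

On $\{\Xi\le1\}$ the factor $e^{-s^2\Xi^2}$ lies between two positive constants, so this event contributes $\gamma_{\rm lo}(\eta)$. On $\{\Xi>1\}$ we have, for each $0<v<s^2$,
$$e^{-s^2\Xi^2}\le\Xi^\eta e^{-s^2\Xi^2}\le Ce^{-v\Xi^2}.$$
By continuity, this event contributes $\gamma_{\rm hi}(s^2)$. This proves (9).

Conversely, let the two functions be given. The function $\gamma_{\rm lo}$ is the supremum of countably many supporting lines $\eta\mapsto a-b\eta$, with $0\le a\le1$ and $b\ge0$. List them as $(a_n,b_n)$, each infinitely often. List supporting lines $(a_n',b_n')$ of $\gamma_{\rm hi}$ in the same way. According to a fair coin independent of $N$, let $(A,\Xi)$ be

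$$\big(e^{a_NN},\ e^{-b_NN}\big)\qquad\text{or}\qquad\big(e^{a_N'N},\ \sqrt{2+b_N'N}\,\big).$$

By Lemma 1(d), $A$ is integrable, and the two quantities in (10) equal $\limsup(a_n-b_n\eta)_+$ and $\limsup(a_n'-b_n'v)_+$. These are the prescribed functions. Theorem 7 provides the process. ◇

**Remark 10 (What one scale reveals)** Fix $\eta$, and suppose that $\Gamma(\eta,s_0)=\gamma_0$.

1. Since $\Gamma$ is non-increasing in $s$, all moments of order below $1/\gamma_0$ are finite at every coarser scale.
2. At finer scales, convexity gives $\Gamma(\eta,s)\le1-(1-\gamma_0)s^2/s_0^2$. By Theorem 9, one mixing process attains this bound for all $s<s_0$.
3. For $\gamma_0=0$, that process has all positive moments finite at scale $s_0$, while $\lambda^+=(1-s^2/s_0^2)^{-1}$ for $s<s_0$. For each $q>1$, the $q$-th moment in the definition of the partition function is then infinite at all sufficiently small scales.

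### 4.2 Choice of the Wavelet

To find wavelets which avoid this effect, we first compare two arbitrary regular filters. Set

$$\theta^*\triangleq\sup\big\{\theta\in[0,1]:\ |\Psi_1|\le C|\Psi_2|^\theta\text{ on }\mathbb R\text{ for some }C\big\},$$

with the convention $|\Psi_2|^0=1$.

**Theorem 11** *Let $\psi_1,\psi_2$ be regular filters. Every integrable stationary process satisfies*

$$1-\gamma\big(X(\psi_1)\big)\ \ge\ \theta^*\,\Big(1-\gamma\big(X(\psi_2)\big)\Big).\tag{11}$$

*Some mixing process of this kind has $\gamma(X(\psi_2))=0$ and $\gamma(X(\psi_1))=1-\theta^*$. Thus $\lambda^+(X(\psi_1))\ge\lambda^+(X(\psi_2))$ holds for all integrable stationary $X$ if and only if $\theta^*=1$.*

**Proof**

If $|\Psi_1|\le C|\Psi_2|^\theta$, then $A|\Psi_1(\Xi)|\le CA^{1-\theta}|A\Psi_2(\Xi)|^\theta$. Theorem 6, inequality (3) and $\gamma(A)\le1$ give (11).

For the second claim, take $X=0$ if $\theta^*=1$. Otherwise normalize $|\Psi_1|\le1$, and choose $\theta_k\in(\theta^*,1)$ decreasing to $\theta^*$. By continuity and evenness, there are frequencies $\xi_k>0$ with $|\Psi_1(\xi_k)|>2^k|\Psi_2(\xi_k)|^{\theta_k}$. Put $a_k=(2^k/|\Psi_1(\xi_k)|)^{1/\theta_k}\ge1$. Then

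$$a_k|\Psi_2(\xi_k)|<1,\qquad a_k|\Psi_1(\xi_k)|=2^ka_k^{1-\theta_k}.$$

Let $(A,\Xi)=(a_k,\xi_k)$ with probability proportional to $1/(k^2a_k)$. Then $A$ is integrable and $A\Psi_2(\Xi)$ is bounded, while

$$\mathbb E|A\Psi_1(\Xi)|^q=c\sum_kk^{-2}2^{kq}a_k^{q(1-\theta_k)-1}$$

diverges whenever $q(1-\theta^*)>1$. Theorem 7 and (11) conclude. ◇

**Corollary 12** *For a regular wavelet $\psi$, the following are equivalent.*

*(a) For every integrable stationary process, $\lambda^+(W[X](0,s))$ does not depend on $s$.*

*(b) $\Psi$ has no zero in $(0,\infty)$ and, for every $s>0$,*
$$\frac{\log|\Psi(s\nu)|}{\log|\Psi(\nu)|}\to1\qquad\text{as }\nu\to0^+\text{ and as }\nu\to\infty.$$

*If (b) fails, some integrable mixing process has infinite critical order at one scale and finite critical order at another.*

**Proof**

Apply Theorem 11 to all pairs of dilates of $\psi$. It shows that (a) is equivalent to

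$$|\Psi(s\nu)|\le C_{s,\theta}|\Psi(\nu)|^\theta\quad\text{on }\mathbb R,\qquad\text{for all }s>0,\ 0<\theta<1,\tag{12}$$

and it provides the process of the last assertion when (12) fails.

Assume (12). A zero in $(0,\infty)$ would force $\Psi\equiv0$, so there is none. Since $\log|\Psi|\to-\infty$ at $0$ and at $\infty$, the ratio in (b) has lower limit at least $1$ at both ends. Using $1/s$ in place of $s$ gives the upper limit.

Conversely, (b) gives (12) near $0$ and near $\infty$. On the remaining compact set, $|\Psi|$ is bounded below. ◇

Condition (b) excludes the Gaussian wavelets and all bandlimited ones. It holds for the log-normal wavelet

$$\Psi(\nu)=\exp\big(-(\log|\nu|)^2\big).$$

This is a Schwartz wavelet with infinitely many vanishing moments, and it is semi-definite in the sense of [6]. With it, the positive critical order of an integrable stationary process at any one scale is its critical order at all scales.

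## 5 Limits of the Representation

We give four examples, one for each restriction in Theorem 6. Below, $\Theta$ is an independent uniform phase, and $G$ is the Gaussian kernel with Fourier transform $e^{-\nu^2}$. A variable $T$ is Pareto of index $\beta$ if $\mathbb P[T>x]=(x/T_0)^{-\beta}$ for $x\ge T_0$, where $T_0$ is a sufficiently large constant.

**Infinite mean.** Under (2), filters with the same modulus $|\Psi|$ have the same critical order. This can fail even when moments exist up to an order arbitrarily close to $1$.

**Proposition 13** *For every $q_0<1$ there is a stationary process with bounded paths and $\lambda^+(X(0))>q_0$, for which two regular wavelets with the same $|\Psi|$ give different critical orders.*

**Proof**

Let $T$ be Pareto of index $b-2>0$, and let $X(u)=T^b\operatorname{sgn}\sin(\pi u/T+\Theta)$. Then $\lambda^+(X(0))=1-2/b$, which exceeds $q_0$ for large $b$. We compare $G'$ with the wavelet $\psi$ given by (4) for $\eta=1$.

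The path has jumps of size $2T^b$ on a uniformly shifted lattice $(u_j)$ of spacing $T$. Integration by parts gives $|X(G')|\le2T^b\sum_jG(u_j)$. For $0<q\le1$, it follows that
$$\mathbb E\big[|X(G')|^q\mid T\big]\le2^qT^{bq-1}\int G^q.$$
Hence $\lambda^+(X(G'))\ge1-1/b$.

Two integrations by parts show that $\psi(u)=\pi^{-1}\int_0^\infty\nu e^{-\nu^2}\cos(\nu u)\,d\nu\sim-1/(\pi u^2)$. Choose $T_0$ so that $\psi(u)\le-1/(4u^2)$ for $|u|\ge T_0/4$. Given $T$, with probability $1/2$ all jumps are at distance at least $T/4$ from the origin. On this event $\psi$ is negative on $E=\{u:X(u)=-X(0)\}$, and $E$ contains an interval of length $T$ inside $[0,2T]$. Since $\int\psi=0$,

$$|X(\psi)|=2T^b\Big|\int_E\psi\Big|\ge T^{b-1}/8.$$

Thus $\lambda^+(X(\psi))\le1-1/(b-1)<1-1/b$. ◇

**Less regular filters.** Condition (R2) cannot simply be dropped. The example uses the familiar spreading of a short pulse by a chirp.

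**Proposition 14** *There are two wavelets satisfying (R1), with $|\Psi_1|=|\Psi_2|$, and an integrable stationary process such that $X(\psi_2)$ is bounded while $\lambda^+(X(\psi_1))<\infty$.*

**Proof**

Take $\Psi_1(\nu)=\nu^2(1+\nu^2)^{-5}$ and $\Psi_2(\nu)=\Psi_1(\nu)e^{i\nu^3}$. The functions $\Psi_j$ and $\nu\Psi_j$ are integrable together with their first two derivatives. Hence $\psi_j$ and $\psi_j'$ are $O(1/(1+u^2))$, and (R1) holds.

Let $\kappa$ have a smooth, even, non-negative Fourier transform $\hat\kappa\ne0$, supported in $1\le|\nu|\le2$. Let $T$ be Pareto of index $10$. Form $X$ by repeating the pulse $T^9\kappa(Tu)$ with period $T^4$ and shifting uniformly. Then $|X|\le CT^9$, so $X$ is integrable.

A pulse at offset $t$ contributes to $X(\psi_j)$ the amount

$$R_j(t)=\int T^9\kappa(T(t+u))\psi_j(u)\,du=\frac1{2\pi}\int T^8\hat\kappa(\nu/T)\Psi_j(-\nu)e^{i\nu t}\,d\nu.$$

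The first expression gives $|R_j(t)|\le CT^8/(1+t^2)$. All pulses but the nearest therefore contribute $O(1)$ in total.

The amplitude $T^8\hat\kappa(\nu/T)\Psi_1(\nu)$ is non-negative and has integral at least $cT$. Its supremum and variation are bounded uniformly in $T$. For $j=2$, the phase has second derivative at least $6T$ in modulus on the support. Van der Corput's lemma [15, Chapter VIII] gives $R_2=O(T^{-1/2})$ uniformly in $t$, so $X(\psi_2)$ is bounded.

For $j=1$, we have $R_1(t)\ge c'T$ when $|t|\le1/(2T)$. Given $T$, the nearest pulse has such an offset with probability $T^{-5}$. Hence $\mathbb E|X(\psi_1)|^{15}=\infty$. ◇

**Two dimensions.** Lemma 3 used the logarithmic cost of restricting to a frequency interval. Restriction to a disc costs a power, and we adapt the Bessel function example by which Herz [7] exhibited this difference.

**Proposition 15** *For every $q_0<\infty$ there is a stationary field on $\mathbb R^2$ with $\lambda^+(X(0))>q_0$ such that no $(A,\Xi)$, with $\Xi\in\mathbb R^2$, satisfies (2) for all smooth, compactly supported wavelets.*

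**Proof**

Let $H=\Delta+1$. Take a smooth radial function $\varphi$ supported in the unit disc, with zero integral, whose Fourier transform equals $c_\varphi\ne0$ on the unit circle. The Laplacian of a non-negative radial bump will do. Put $\gamma_j=\gamma(X(H^j\varphi))$. Since $H$ multiplies Fourier transforms by $1-|\nu|^2$, formulas (2) and (3) would give

$$2\gamma_1\le\gamma_0+\gamma_2.\tag{13}$$

Let $v(x)=J_0(|x|)$ and $u(x)=\frac12|x|J_1(|x|)$, so that $Hu=v$ and $Hv=0$. At infinity, $v$ and its derivatives are $O(|x|^{-1/2})$, while $u$ and its derivatives are $O(|x|^{1/2})$. Let $\chi$ be smooth, supported in the unit disc and equal to $1$ for $|x|\le1/2$. Set $\chi_T=\chi(\cdot/T)$ and $f_T=T^{3/2}\chi_Tu$.

With the commutator $R=[H,\chi_T]$, we have $H^2(\chi_Tu)=2Rv+[H,R]u$. The differential operators $R$ and $[H,R]$ have coefficients supported in $T/2\le|x|\le T$, of sizes $O(T^{-1})$ and $O(T^{-2})$ respectively. Therefore

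$$|f_T|\le CT^2,\qquad|H^2f_T|\le C,\qquad Hf_T=T^{3/2}v\ \text{ for }|x|<T/2.$$

Let $T$ be Pareto of index $\beta>\max(4,2q_0)$. Form $X$ by repeating $f_T$ over the lattice $2T\mathbb Z^2$ and shifting uniformly. Then $\lambda^+(X(0))\ge\beta/2$, $\gamma_0\le2/\beta$ and $\gamma_2=0$.

Given $T$, with probability $\pi/(4T^2)$ one of the centres lies at a point $y$ with $|y|\le1$. In that case $X(H\varphi)=c_\varphi T^{3/2}J_0(|y|)$, with $J_0(|y|)\ge1/2$. Hence $2\gamma_1\ge3/(\beta+2)>2/\beta$, contradicting (13). ◇

**Negative orders.** For a sinusoid, if $|\Psi_1|\le|\Psi_2|$, then every negative moment which is finite under $\psi_1$ is finite under $\psi_2$. This fails for the bounded process $X(u)=\operatorname{sgn}\sin(u+\Theta)$.

Indeed, take a smooth wavelet $\psi_2$ supported in $(-1,1)$ with $\Psi_2(1)\ne0$, and let $\psi_1=\psi_2*G$. Then $X(\psi_2)=0$ with positive probability, so it has no finite negative moment. On the other hand, $X(\psi_1)$ is a non-zero, periodic, real analytic function of $\Theta$. It has finitely many zeros per period, each of finite order, and hence some finite negative moments. The negative critical order of [6] therefore has no general representation by sinusoids.

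## Discussion and Conclusions

We have obtained three results on the positive critical orders of integrable stationary processes on the line, under regular filters.

- These orders are exactly those of random sinusoids with integrable amplitude, and every possibility is realized by a mixing process. In particular, the phase of the filter plays no role.
- For Gaussian wavelets, formula (9) describes all possible dependences on scale and order. An estimate at one scale remains a valid lower bound at coarser scales, but guarantees no moment of order above one in the limit of fine scales.
- A regular wavelet always gives a scale independent critical order exactly when $\Psi$ has no zero away from the origin and $-\log|\Psi|$ varies slowly at zero and at infinity. The log-normal wavelet is an example.

The representation says nothing about the moment at the critical order itself, and the pair $(A,\Xi)$ is not unique. The Haar and Daubechies wavelets do not satisfy (R2), and we do not know whether (2) extends to them.
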